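\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\title{The structure of $i$\textsc{-Mark}$([1,t-1],\{d\})$ for all $t$ and $d$,\\ and related games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\SG}{SG}
\DeclareMathOperator{\mex}{mex}
\newcommand{\imark}{i\textsc{-Mark}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\yes}{\mathsf{yes}}
\newcommand{\no}{\mathsf{no}}
\newcommand{\lst}{\mathsf{list}}
\newcommand{\ev}{\mathsf{eval}}
\newcommand{\qm}{\mathord{?}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
In Sopena's game $\imark(S,D)$, a move either subtracts an element of $S$ from a pile of tokens, or divides the pile exactly by an element of $D$. The Sprague--Grundy (SG) function of $\imark([1,t-1],\{d\})$ was found by Sopena for $d=2$ and $d=t$, and by Friman and Nivasch for $d\equiv1\pmod t$.

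We treat all $t,d\ge2$, and more generally all games $\imark(\{a,2a,\ldots,(t-1)a\},\{d\})$ with $\gcd(a,d)=1$. We prove that, once the two largest possible values are identified, the SG sequence consists of periodic pieces delimited by finitely many shifted geometric progressions. The full SG sequence is $d$-automatic, so each of these games has a polynomial-time algorithm. Sopena's conjecture on almost-periodicity holds exactly when $\gcd(d-1,t)=1$, and a conjecture of Friman and Nivasch on $\imark(\{s\},\{d\})$, for coprime $s$ and $d$, holds exactly when $d$ is odd. We also give a polynomial-time algorithm for each game $\imark(\{s\},D)$ in which $D$ is finite and no element of $D$ divides $s$. Finally, we show that some restriction on $S$ is needed: there is a fixed game $\imark(S,\{d\})$, with $S$ finite, for which deciding the winner is PSPACE-complete.
\end{abstract}

\section{Introduction}

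Fix finite sets $S$ and $D$ of positive integers, with $1\notin D$. The positions of the game $\imark(S,D)$, due to Sopena~\cite{Sopena}, are the nonnegative integers. From $n$ one may move to $n-s$ if $s\in S$ and $s\le n$, and to $n/d$ if $d\in D$ and $n$ is a positive multiple of $d$. Two players alternate, and a player who cannot move loses.

\subsection{Related games}

In the older game \textsc{Mark} and its relatives, division is always allowed and the quotient is rounded. These games were analyzed by Fraenkel~\cite{Fraenkel}, Guo~\cite{Guo} and Kupin~\cite{Kupin}; automatic sequences already appear in Kupin's work. Games with subtraction moves only are eventually periodic on one pile. On several piles they can simulate general computation (Fink~\cite{Fink}, Larsson and W\"astlund~\cite{LW}), and a single such game can be PSPACE-hard (Gurvich and Vyalyi~\cite{GV}).

\subsection{Background on impartial games}

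The \emph{options} of a position are the positions reachable from it in one move. The \emph{Sprague--Grundy value} $\SG(n)$, or simply the \emph{value} of $n$, is the least nonnegative integer that is not the value of an option of $n$. We write $\mex X$ for the least nonnegative integer outside $X$. The player about to move loses exactly when the value is $0$. Such positions are \emph{$P$-positions}, the others are \emph{$N$-positions}, and this label is the \emph{outcome} of the position. The value of a sum of games is the bitwise XOR of the values of its components, so the SG function is what one needs in order to play on several piles.

\subsection{Polynomial-time algorithms and automatic sequences}

Throughout, the game is fixed and the input is the position $n$, so polynomial time means time polynomial in $\log n$. A sequence is \emph{$d$-automatic} if a finite automaton outputs its $n$th term after reading the base-$d$ digits of $n$, most significant first~\cite{AS}. The $n$th term is then obtained from these digits in $O(\log n)$ steps. We use one standard fact, a consequence of the B\"uchi--Bruy\`ere theorem~\cite{BHMV}: a sequence with finitely many values is $d$-automatic if each of its level sets is first-order definable from addition and sets whose characteristic sequences are $d$-automatic.

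\subsection{\boldmath Earlier results on $i$-Mark}

Sopena~\cite{Sopena} found the outcomes of $\imark([1,t-1],\{d\})$ for $d\not\equiv1\pmod t$, and the SG function for $d=2$ and $d=t$. On the basis of computations he conjectured that for every $d\not\equiv 1\pmod t$ the SG sequence is \emph{$1$-almost periodic with period $t$}, that is, eventually constant on all residue classes modulo $t$ but one. He also solved a few games $\imark(\{a,2a\},\{2\})$.

Friman and Nivasch~\cite{FN} dealt with the case $d\equiv1\pmod t$, where they found periodic pieces separated by two shifted geometric progressions.\footnote{The formula in the arXiv version of \cite{FN} requires $t\ge3$: for $t=2$, $d=3$ it predicts $\SG(12)=2$, whereas $\SG(12)=1$. Our proofs do not rely on it.} They found a similar picture in $\imark(\{2\},\{d\})$ for $d$ odd. For $\imark(\{s\},\{d\})$ with $\gcd(s,d)=1$ they left the SG function open, and conjectured where the value $2$ can occur.

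Nivasch and Rubinstein~\cite{NR} later gave polynomial-time algorithms for all games $\imark(\{1\},\{d_1,d_2\})$. They showed that in these games the SG values in a window can be recovered from the values of the division options of a slightly longer window, and they asked for wider classes with this property.

\subsection{Our contributions}

Our main result (Theorem~\ref{thm_main} in Section~\ref{sec_main}) removes the congruence condition on $d$ from the theorem of Friman and Nivasch. It describes the SG sequence of $\imark(\{a,2a,\ldots,(t-1)a\},\{d\})$ whenever $\gcd(a,d)=1$, and shows that this sequence is $d$-automatic. Thus it covers all games $\imark([1,t-1],\{d\})$, all games $\imark(\{s\},\{d\})$ with $\gcd(s,d)=1$, and all games $\imark(\{a,2a\},\{2\})$ with $a$ odd. The description involves finitely many constants for each game. We do not have closed formulas for them, but the proof shows how to compute them. For $a=1$ we also identify the residue classes on which the sequence stabilizes (Theorem~\ref{thm_interval}). It follows that Sopena's conjecture is true if and only if $\gcd(d-1,t)=1$.

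In Section~\ref{sec_sd} we prove the conjecture of Friman and Nivasch for odd $d$ and refute it for even~$d$.

In Section~\ref{sec_many} we consider a single subtraction $s$ and any finite number of divisors. We extend the algorithm of Nivasch and Rubinstein to the case in which none of the divisors divides $s$.

In Section~\ref{sec_hard} we construct a PSPACE-complete game with one divisor. Hence, unless $\mathrm{P}=\mathrm{PSPACE}$, the polynomial-time algorithm of Theorem~\ref{thm_main} has no extension to all finite sets $S$.

\section{\boldmath Analysis of $i$-Mark$(\{a,2a,\ldots,(t-1)a\},\{d\})$ for $\gcd(a,d)=1$}\label{sec_main}

A position in this game has at most $t$ options, so its value is at most $t$.

\begin{theorem}\label{thm_main}
Let $a\ge1$ and $t,d\ge2$ satisfy $\gcd(a,d)=1$, and let $L=at$. The following hold in $\imark(\{a,2a,\ldots,(t-1)a\},\{d\})$.
\begin{enumerate}
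\item[(i)] There are integers $p,\ell\ge1$, rationals $\alpha_i>0$ and $\beta_i$, and functions $\pi_i\colon\Z_L\to[0,t-1]$, for $1\le i\le\ell$, such that the numbers
\[
z_{m,i}=\alpha_i d^{pm}+\beta_i,\qquad m\ge0,
\]
are integers with $z_{0,1}<\cdots<z_{0,\ell}<z_{1,1}<\cdots$, and
\[
\min\{\SG(n),t-1\}=\pi_i(n\bmod L)\qquad\text{whenever } z_{m,i}\le n<z_{m,i+1}.
\]
Here $z_{m,\ell+1}$ means $z_{m+1,1}$.
\item[(ii)] The sequence $\SG(n)$ is $d$-automatic.
\item[(iii)] The outcome sequence is eventually periodic if and only if $d\not\equiv1\pmod t$.
\end{enumerate}
\end{theorem}

Part (iii) was known for $a=1$~\cite{FN,Sopena}. In that case we can say more about the values.

\begin{theorem}\label{thm_interval}
Let $t,d\ge2$, $e=\gcd(d-1,t)$ and $u=t/e$. The following hold in $\imark([1,t-1],\{d\})$.
\begin{enumerate}
\item[(i)] On each of the $t-e$ residue classes modulo $t$ that are not divisible by $u$, the SG function is eventually constant. These constants are $0,\ldots,t-e-1$, in some order.
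\item[(ii)] On none of the other $e$ classes is it eventually constant. For large $m$, the function $G(m)=\SG(um)-(t-e)$ is nonnegative and satisfies the $\mex$ recurrence of $\imark([1,e-1],\{d\})$ (where $[1,0]=\emptyset$).
\end{enumerate}
In particular, the SG sequence is $1$-almost periodic with period $t$ if and only if $e=1$.
\end{theorem}

For example, take $t=4$ and $d=3$, so that $e=2$. From $n=42$ on, the value $4$ occurs at the positions $45\cdot3^m-3$, the odd positions alternate between $0$ and $1$, and the even positions between two consecutive $4$'s have values $2,3,\ldots,2,3$.

The proof follows each value $k\le t-2$ separately. Such a value repeats with period $L$, except that it occasionally jumps to another residue. We show that the number of jumps in $[x,dx)$ is bounded, so that a finite amount of information carries us from one such interval to the next.

\subsection{Jumps and echoes}

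A \emph{lane} is a residue class modulo $a$. In the rest of this section, \emph{residue} and $\equiv$ refer to the modulus $L$ unless stated otherwise, so each lane consists of $t$ residues. Two positions of a lane at distance less than $L$ are joined by a move, and therefore have different values.

Let $0\le k\le t-2$. A position is \emph{$k$-blocked} if it has a division option of value $k$. Since $d$ is invertible modulo $a$, the division options of the positions of one lane all lie in one lane. Hence
\begin{equation}\label{eq_blocked}
\text{two $k$-blocked positions of the same lane are at distance at least $dL$.}
\end{equation}
A position is \emph{$k$-free} if its value is at least $k$ and it is not $k$-blocked. Thus a position has value $k$ exactly when it is $k$-free and has no subtraction option of value $k$.

Among $t$ consecutive positions of a lane, at most $k$ have value below $k$ and at most one is $k$-blocked, so at least one is $k$-free. Consequently the value $k$ appears in each lane before $L$. Moreover, if $\SG(n)=k$, then the next position $q$ of value $k$ in the lane of $n$ is the first $k$-free position of that lane in $[n+L,n+2L)$. If $q\ne n+L$, we call $q$ a \emph{$k$-jump} and $o(q)=n+L$ its \emph{origin}. So the $k$-jumps are the positions $q\ge L$ with $\SG(q)=k\ne\SG(q-L)$. We have $q-L<o(q)<q$, and the origins of the $k$-jumps of a lane are distinct and come in the same order as the jumps.

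The origin of a $k$-jump $q$ is not $k$-free. If it has value $j<k$, then it is itself a $j$-jump. Otherwise it is $k$-blocked. Whenever it is $k$-blocked, (\ref{eq_blocked}) shows that
\begin{equation}\label{eq_next}
\text{$q$ is the first position after $o(q)$ in its lane with value at least $k$.}
\end{equation}
If $o(q)=dq'$ for a $k$-jump $q'$, we call $q$ the \emph{echo} of $q'$, and $q'$ the \emph{parent} of $q$. In that case $dq'<q<dq'+L$. A jump has at most one echo and at most one parent. Put $H=(d+1)L$.

\begin{lemma}\label{lem_echo}
Let $q\ge H$ be a $k$-jump. Then $q$ is an echo, or the lane of $q$ contains a $j$-jump in $(q-H,q)$ for some $j<k$.
\end{lemma}

\begin{proof}
Suppose there is no such $j$-jump. Then $o=o(q)$ is $k$-blocked, so $o=dq'$ with $\SG(q')=k$ and $q'>L$. Suppose that $q'$ is not a jump. Then $\SG(q'-L)=k$, so $o-dL$ is $k$-blocked and does not have value $k$. But $o-L$ has value $k$, so $o-iL$ is a $k$-jump for some $1\le i\le d-1$. The origin of this jump lies strictly between $o-dL$ and $o$, so by (\ref{eq_blocked}) it is not $k$-blocked. It is therefore a $j$-jump with $j<k$, and it lies in $(q-H,q)$, a contradiction.
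\end{proof}

\subsection{Jumps are rare}

Call a set of positions \emph{thin} if the number of its elements in $[x,dx)$ is bounded independently of $x\ge 1$. A thin set has $O(\log y)$ elements in any interval of length $y\ge2$.

Multiplication by $d$ permutes the lanes. Call the union of the lanes in one orbit a \emph{component}. No move leaves a component, so in this subsection we fix a component and consider only its positions.

Let $\kappa$ be the least $k\le t-2$ for which there are infinitely many $k$-jumps, and let $\kappa=t-1$ if there is no such $k$. Each value below $\kappa$ eventually occupies exactly one residue in each lane. Let $A$ be the set of remaining residues. It has $t-\kappa$ elements in each lane, and a large position has value at least $\kappa$ if and only if its residue is in $A$. For $r\in A$, let $\sigma(r)$ be the first element of $A$ among $r+a,r+2a,\ldots$. Thus $\sigma$ permutes the elements of $A$ in each lane cyclically.

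\begin{lemma}\label{lem_kappa}
Suppose $\kappa\le t-2$. Then:
\begin{enumerate}
\item[(a)] The set of $\kappa$-jumps is thin.
\item[(b)] For every $r\in A$ we have $dr\in A$ and $\sigma(dr)=d\sigma(r)$.
\item[(c)] If $n$ is large and $\SG(n)=\kappa$, then $(dn,dn+L)$ contains a position of value $\kappa$ and residue $\sigma(dn)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem_echo}, all but finitely many $\kappa$-jumps are echoes. So the $\kappa$-jumps form finitely many chains, in each of which every term but the first is the echo of its predecessor. A chain has at most one term in $[x,dx)$, which gives (a). It also follows that every large $\kappa$-jump has both a parent and an echo. Some chain is infinite, so every lane contains infinitely many $\kappa$-jumps.

The origin of a jump is congruent to the preceding jump of the same value and lane. Hence, by (\ref{eq_next}), consecutive large $\kappa$-jumps $q_1<q_2$ of a lane satisfy $q_2\equiv\sigma(q_1)$. In particular, every element of $A$ is the residue of arbitrarily large jumps $q_1$.

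Let $f_1,f_2$ be the echoes of $q_1,q_2$. They are consecutive $\kappa$-jumps of their lane, since a jump between them would have a parent between $q_1$ and $q_2$ in the lane of $q_1$. The residue of $dq_1=o(f_1)$ is in $A$, because $o(f_1)-L$ has value $\kappa$. Furthermore,
\[
d\sigma(q_1)\equiv dq_2=o(f_2)\equiv f_1\equiv\sigma(dq_1).
\]
This proves (b).

For (c), choose $q_1,q_2$ in the lane of $n$ with $q_1\le n<q_2$. Then $n\equiv q_1$ and $n\le q_2-L$. All positions congruent to $f_1$ in $[f_1,dq_2-L]$ have value $\kappa$. The position $f_1+d(n-q_1)$ lies in $(dn,dn+L)$, and it is one of these because $dn+L\le dq_2-L$.
\end{proof}

The next lemma is the heart of the proof. If a value $k>\kappa$ jumps many times in a row, then the residues available to it are the same, up to multiplication by $d$, at many successive scales. By Lemma~\ref{lem_kappa}, however, the value $\kappa$ advances one step at each scale, and must eventually land on one of these residues.

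\begin{lemma}\label{lem_thin}
For every $k\le t-2$, the set of $k$-jumps is thin.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k\le\kappa$ we already know the claim, so let $\kappa<k\le t-2$. By a \emph{lower jump} we mean an $i$-jump with $i<k$. Given an interval $[x,y]$, put
\[
I_j=[x/d^j-H,\;y/d^j+H],\qquad 0\le j\le t,
\]
and call $[x,y]$ \emph{quiet} if no lower jump is within distance $H$ of any $I_j$. If $n$ is an integer and $[n,n]$ is not quiet, then $n$ is within $2Hd^j$ of $d^jq$ for some lower jump $q$ and some $j\le t$. By the induction hypothesis, $[X,dX)$ contains $O(1)$ such integers, and its other integers are covered by $O(1)$ quiet intervals. So it suffices to show that a quiet interval $[x,y]$, with $x$ large, contains fewer than $t$ $k$-jumps from each lane.

Suppose that it contains $t$ consecutive $k$-jumps of the lane $c_0$. Let $c_j$ be the lane with $d^jc_j\equiv c_0\pmod a$. On $I_j$, each value below $k$ occupies exactly one residue of the lane $c_j$. Let $\rho_j$ be the residue occupied by $\kappa$, and let $A_j$ be the set of the $t-k$ residues of $c_j$ not occupied by values below $k$. Then $A_j\subseteq A$ and $\rho_j\notin A_j$.

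By Lemma~\ref{lem_echo}, every $k$-jump in any $I_j$ is an echo. By induction on $j\le t$, each of our $t$ jumps therefore has a $j$th ancestor, which lies in the lane $c_j$ and in $[x/d^j-L,\,y/d^j]$. Let $q$ be such an ancestor. The position $o(q)-L$ has value $k$, and it lies in $I_j$ because $H\ge3L$. So the residue of $o(q)$ is in $A_j$, and by (\ref{eq_next}) the residue of $q$ is its successor in the cyclic order of $A_j$.

In particular, the residues of our $t$ consecutive jumps cover $A_0$. Suppose that the residues of their $j$th ancestors cover $A_j$, where $j<t$. Then so do the residues of the origins of these ancestors. These origins are $d$ times the $(j+1)$st ancestors, whose residues lie in $A_{j+1}$. Since $|A_j|=|A_{j+1}|$, the residues of the $(j+1)$st ancestors cover $A_{j+1}$, and $A_j=dA_{j+1}$. We conclude that
\[
A_{t-j}=d^jA_t,\qquad 0\le j\le t.
\]

On the other hand, for $j<t$ the lane $c_{j+1}$ has a position of value $\kappa$ within distance $L$ of $x/d^{j+1}$. Applied to it, Lemma~\ref{lem_kappa}(c) produces a position in $I_j$, and shows that $\rho_j=\sigma(d\rho_{j+1})$. By Lemma~\ref{lem_kappa}(b),
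\[
\rho_{t-j}=d^j\sigma^j(\rho_t),\qquad 0\le j\le t.
\]
Since $A_t$ is nonempty and $\sigma$ is cyclic on each lane, $\sigma^j(\rho_t)\in A_t$ for some $j\le t$. Then $\rho_{t-j}\in A_{t-j}$, a contradiction.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm_main}(i)]
Let $h(n)=\min\{\SG(n),t-1\}$. Then $h(n)$ is the minimum of $t-1$ and the $\mex$ of the $h$-values of the options of $n$. Call $n\ge L$ a \emph{break} if $h(n)\ne h(n-L)$. Every jump is a break, and every break is a jump or the origin of a jump. By Lemma~\ref{lem_thin}, the set of breaks is thin. We claim that, with $C=tH$,
\begin{equation}\label{eq_break}
\text{every break $n\ge C$ is within distance $C$ of $dz$ for some break $z$.}
\end{equation}
Indeed, start from a jump in $[n,n+L)$ and apply Lemma~\ref{lem_echo} repeatedly. We pass to a jump of lower value at most $t-2$ times, moving back by less than $H$ each time, and then we reach an echo. Its parent is the required $z$.

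By thinness, there is an integer $y_0\ge4C$ with no break within distance $2C$. By (\ref{eq_break}) and induction, no break is within distance $2C$ of any $y_m=d^my_0$. The breaks in $(y_m,y_{m+1})$ form \emph{generation $m$}. Split each generation into \emph{clusters} by cutting at the gaps longer than $2C$. To a cluster with first break $z$ and last break $z^*$ assign the \emph{window} $[dz-C,dz^*+C]$. The windows of generation $m$ lie in $(y_{m+1},y_{m+2})$ and are more than $2C$ apart. By (\ref{eq_break}), they contain all breaks of generation $m+1$.

The \emph{pattern} at $n$ is the function on $\Z_L$ given by the values of $h$ on $(n-L,n]$. It changes only at a break, and then only at the residue of that break. The \emph{record} of generation $m$ consists of the pattern at $y_m$, the residues and $h$-values of its breaks in order, and the gaps between these breaks, truncated at $2C+1$. By thinness there are finitely many possible records. A record determines the pattern at each of its breaks, the pattern at $y_{m+1}$, and the values of $h$ within distance $C$ of each cluster.

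The record of generation $m$ lets us compute $h$ on its windows, from left to right, as follows. The pattern just before a window is the pattern at the end of the previous window, or at $y_{m+1}$ in the case of the first window. For a position $n=dz+c$ of the window we know the residue of $n$, and we know whether $d\mid n$, since this means $d\mid c$. If $d\mid n$, then $n/d=z+c/d$ is within distance $C$ of the cluster, so we know $h(n/d)$. The recurrence for $h$ then gives $h(n)$.

Hence the record of generation $m$ determines the record of generation $m+1$. It also expresses each break of generation $m+1$ as $dz+c$, where $z$ is a break of generation $m$, and where $c$ and the rank of $z$ in its generation depend only on the record.

If some generation is empty, then so are all later ones. Then $h$ has period $L$ from some $y_m$ on, and (i) holds with $p=\ell=1$, $\alpha_1=y_m$ and $\beta_1=0$. Otherwise, let the records be periodic from generation $m_0$ on, with period $p$, and let $x_{j,i}$ be the $i$th break of generation $m_0+jp$. Then
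\[
x_{j+1,i}=d^px_{j,F(i)}+c_i,
\]
where the map $F$ and the integers $c_i$ do not depend on $j$. Replacing $p$ by a multiple replaces $F$ by the corresponding power, so we may assume that $F\circ F=F$. If $F(i)=i$, the recurrence gives $x_{j,i}=\alpha d^{pj}+\beta$ with $\alpha,\beta$ rational, and $\alpha>0$ because $x_{j,i}\to\infty$. The same form follows for every $i$ when $j\ge1$, and then for the breaks of the next $p-1$ generations. The patterns at all these breaks are independent of $j$, and we take them as the functions $\pi_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(ii)]
The set $\{d^{pm}:m\ge0\}$ is recognized by an automaton in base $d$. By part (i), the level sets of $h$ are definable from this set and addition, so $h$ is $d$-automatic. It remains to tell the values $t-1$ and $t$ apart.

Call $n$ \emph{high} if $h(n)=t-1$. A high position has options of all the values $0,\ldots,t-2$, so it has at most one high option. Its value is $t$ if that option exists and has value $t-1$, and its value is $t-1$ otherwise.

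Suppose that a high position $n\ge L$ has a high subtraction option. Then some value $k\le t-2$ is missing from $n,n-a,\ldots,n-(t-1)a$, so $(n,n+L)$ contains a $k$-jump. Hence a path of high positions that uses only subtraction moves, and covers a distance $y$, gives rise to at least $y/(2L)-O(1)$ jumps in an interval of length $y+L$. By Lemma~\ref{lem_thin}, $y$ is bounded. So there is a constant $W$ such that $\SG(n)$ is determined by $n\bmod d$, the values of $h$ on $[n-W,n]$, and the SG values of the division options of the positions in $[n-W,n]$.

Put $U(n)=(h(n-2W),\ldots,h(n))$ and $V(n)=(\SG(n-W),\ldots,\SG(n))$, with blanks at negative arguments. Then $U$ is $d$-automatic. Since $(n-2W)/d\ge\lfloor n/d\rfloor-W$, for $n\ge1$ the vector $V(n)$ is a function of $V(\lfloor n/d\rfloor)$, $U(n)$ and $n\bmod d$. An automaton can therefore run the automaton for $U$ while maintaining $V$ of the number read so far.
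\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(iii)]
If there are finitely many $0$-jumps, the outcomes eventually have period $L$. Conversely, if the outcomes are eventually periodic, then so is the set of $0$-jumps; being thin, it is finite.

If there are infinitely many $0$-jumps, then $\kappa=0$ in some component, and there $\sigma(r)=r+a$. Lemma~\ref{lem_kappa}(b) gives $da\equiv a\pmod{at}$, that is, $d\equiv1\pmod t$. If there are finitely many, then the large $P$-positions divisible by $a$ fill one residue $r$. Because of the moves $dn\to n$ we have $dr\not\equiv r$, so $d\not\equiv1\pmod t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_interval}]
Now $L=t$ and there is one lane. Let $R=\{r\in\Z_t:dr=r\}$, which consists of the $e$ multiples of $u$. Since $\SG(dn)\ne\SG(n)$ for $n>0$, the SG function is not eventually constant on any residue in $R$. Hence $0\in R\subseteq A$. If $\kappa=t-1$, then $|A|=1$, so $A=R$. Otherwise, by Lemma~\ref{lem_kappa}(b), multiplication by $d$ commutes with the cyclic permutation $\sigma$ of $A$. As it fixes $0$, it fixes all of $A$, and again $A=R$. Thus $\kappa=t-e$, which proves (i).

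For large $m$, the subtraction options of $um$ that are not multiples of $u$ have exactly the values $0,\ldots,t-e-1$. Its other subtraction options are $u(m-1),\ldots,u(m-e+1)$. Its division option, if there is one, is a multiple of $u$ when $d\mid m$, and has value below $t-e$ otherwise. This proves (ii).
\end{proof}

\section{\boldmath Analysis of $i$-Mark$(\{s\},\{d\})$ for $\gcd(s,d)=1$}\label{sec_sd}

These are the games of Theorem~\ref{thm_main} with $t=2$. Let $f(x)=d(x+s)$, and let
\[
X=\{sd\}\cup\bigl\{f^i(x): i\ge0,\ x\in\{d,2d,\ldots,(s-1)d,\,2sd\}\bigr\}.
\]
Friman and Nivasch~\cite{FN} conjectured that every position of value $2$ belongs to $X$. Away from the value $2$, the values $0$ and $1$ necessarily alternate in steps of $s$.

\begin{theorem}
Let $s\ge1$ and $d\ge2$ be coprime. If $d$ is odd, then every position of value $2$ in $\imark(\{s\},\{d\})$ belongs to $X$. If $d$ is even, then the positions of value $2$ have positive lower density, so infinitely many of them lie outside $X$.
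\end{theorem}

\begin{proof}
Note that $g(n)=\SG(sn)$ is the SG function of $\imark(\{1\},\{d\})$. If $d$ is even, then by Theorem~\ref{thm_interval}, for every large even $n$ the values $g(n)$ and $g(dn)$ are $1$ and $2$ in some order. This gives positive lower density, whereas $X$ has density $0$.

Let $d$ be odd, and let $m>s$. Between $d(m-s)$ and $dm$, in steps of $s$, there are $d-1$ positions, and none of them has a division option. Since $d-1$ is even,
\begin{equation}\label{eq_sd}
\SG(dm)=\mex\bigl\{\min\{\SG(d(m-s)),1\},\ \SG(m)\bigr\}.
\end{equation}
Suppose that $\SG(dm)=2$. If $\SG(m)=1$, then $\SG(d(m-s))=0$, which forces $\SG(m-s)=2$. But then $d\mid m-s$, so $m-s$ is the only option of $m$ and $\SG(m)=0$, a contradiction. Hence
\begin{equation}\label{eq_zero}
m>s\ \text{ and }\ \SG(dm)=2\quad\Longrightarrow\quad\SG(m)=0\ \text{ and }\ \SG(d(m-s))\ne0.
\end{equation}

We also need that $\SG(sd^2)=0$. We have $g(m)=m\bmod2$ for $m<d$, and $g(d)=2$. By (\ref{eq_sd}), $g(2d)=2$, and for $3\le m<d$ the value $g(dm)$ is $0$ if $m$ is odd and $1$ if $m$ is even. So $g(d(d-1))\neq0$, and $g(d^2)=\mex\{1,2\}=0$.

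Now we use induction on the position of value $2$. It has the form $dm$ with $m\ge1$. If $m\le s$ then $dm\in X$, so let $m>s$. By (\ref{eq_zero}), both $m-s$ and $d(m-s)$ have nonzero values, and these values are different. There are two cases.

If $\SG(m-s)=2$, then $m-s\in X$ by induction, and $m-s\ne sd$ because $\SG(sd^2)=0$. Hence $dm=f(m-s)\in X$.

Otherwise $\SG(m-s)=1$ and $\SG(d(m-s))=2$. Applying (\ref{eq_zero}) to $m-s$ shows that $m-s\le s$. If $m-s=s$, then $dm=2sd\in X$. If $m-s<s$, then $m-s$ has an option, which must be a division option. So $m-s=jd$ with $1\le j<s$, and $dm=f(jd)\in X$.
\end{proof}

\section{\boldmath A polynomial-time algorithm for $i$-Mark$(\{s\},D)$}\label{sec_many}

The algorithm below is the window recursion of Nivasch and Rubinstein~\cite{NR}. What is new is the proof that it applies to any number of divisors, which synchronizes the outcomes first and the values afterwards.

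\begin{theorem}
Let $s\ge1$, and let $D$ be a finite nonempty set of integers larger than $1$, none of which divides $s$. Then the SG function of $\imark(\{s\},D)$ can be computed in polynomial time. In particular, this holds for $\imark(\{1\},D)$ with any finite $D$.
\end{theorem}

\begin{proof}
Lanes are now residue classes modulo $s$. Let $\Pi$ be the product of the elements of $D$, and let $E=(\Pi+1)s$. Given a lane $c$, let $\gamma=\gcd(c,s)$, and choose $v\equiv c/\gamma\pmod{s/\gamma}$ coprime to $\Pi$. Then $\gamma v$ is in the lane $c$. No $d\in D$ divides $\gamma v$, since $d$ would then divide $\gamma$ and hence $s$. The same holds for all $n\equiv\gamma v\pmod{s\Pi}$, and for each such $n\ge s$ either $n$ or $n-s$ is a $P$-position. Therefore any $E$ consecutive positions include a $P$-position from each lane.

In a lane with no division moves we have $\SG(n)=\lfloor n/s\rfloor\bmod2$. Any other lane contains $d$ times an entire lane, for some $d\in D$. So among any $dE$ consecutive positive integers it has a position with a division option of value $0$.

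Let $W=(1+\max D)E$ and $n>2W$, and suppose that we know the values of all division options of the positions in $[n-2W,n]$. In each lane with division moves, find the first position $b$ of this interval with a division option of value $0$. Then $b$ is an $N$-position, and we can compute the outcomes of $b+s,b+2s,\ldots$ in turn. We meet a $P$-position no later than $b+E\le n-W$. Its value is $0$, so from there on we can compute all values in the lane up to $n$.

Thus the values on $[n-W,n]$ are obtained from those on the intervals $[\lfloor n/d\rfloor-W,\lfloor n/d\rfloor]$, $d\in D$. The recursion involves only the $O(\log^{|D|}n)$ intervals ending at the numbers $\lfloor n/\prod_{d\in D}d^{i_d}\rfloor$, and we process them in increasing order.
\end{proof}

\section{A PSPACE-complete game with one divisor}\label{sec_hard}

\begin{theorem}\label{thm_hard}
There are a finite set $S$ and an integer $d\ge2$ such that deciding whether a given $n$, written in binary, is a $P$-position of $\imark(S,\{d\})$ is PSPACE-complete.
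\end{theorem}

The subtraction moves will simulate a finite automaton, and the division move will feed its output back to it. A \emph{queue system} consists of a nonempty word $w_0$ and a deterministic finite transducer, which responds to each letter by changing its state and outputting a possibly empty word. Let $B$ bound the lengths of these words and of $w_0$. The transducer reads $w_0$ and outputs $w_1$, goes on to read $w_1$ and outputs $w_2$, and so on. Each such pass is a \emph{round}. The $j$th letter of $w_0$ has \emph{address} $j$, and the $j$th letter output in response to the letter with address $\alpha$ has address $\alpha j$. So addresses are strings over $[1,B]$.

Modanese and Worsch~\cite{MW} showed that cellular automata which can create and delete cells decide PSPACE in polynomial time. The next lemma adapts that idea to a system with no input.

\begin{lemma}\label{lem_queue}
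There is a queue system with a letter $\yes$, and a polynomial-time map from closed prenex quantified Boolean formulas to addresses, such that a formula is true if and only if the letter at its address is $\yes$.
\end{lemma}

\begin{proof}
The alphabet includes the \emph{plain} letters $0,1,\wedge,\vee,\qm,\yes,\no$. For a binary string $z$, let $\Phi_z$ be the formula encoded by $z$, or a fixed false formula if $z$ encodes none. We use \emph{tasks} $\lst(z)$ and $\ev(\Phi)$, with the rules
\begin{align*}
\lst(z)&\to\ev(\Phi_z)\ \qm\ \lst(z0)\ \lst(z1),\\
\ev(\exists x\,\Phi)&\to\ev(\Phi|_{x=0})\ \ev(\Phi|_{x=1})\ \vee,\\
\ev(\forall x\,\Phi)&\to\ev(\Phi|_{x=0})\ \ev(\Phi|_{x=1})\ \wedge,\\
\ev(\Phi)&\to\text{the truth value of $\Phi$, if $\Phi$ has no quantifiers.}
\end{align*}
A task is stored as a \emph{block}: a configuration of a fixed one-tape Turing machine, enclosed in brackets and written with non-plain letters. A new block holds the initial configuration whose input is the task. In polynomial time the machine writes the right-hand side of the appropriate rule, with its tasks written as new blocks, in marked copies of the letters. It then halts at the left end of its tape.

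In each round the transducer advances every running block by one step. For this it holds back a bounded number of letters, and releases them by the closing bracket. It replaces a halted block by the word that the block has computed. Outside the blocks it holds back up to two consecutive truth values, which lets it replace each factor $bb'\wedge$ or $bb'\vee$ by its value, and each factor $b\qm$ by $\yes$ if $b=1$ and by $\no$ if $b=0$. Everything else is copied. The word $w_0$ is the new block for $\lst$ of the empty string.

By induction, each $w_i$ ends with a $\lst$ block, and is a concatenation of $\lst$ blocks, letters $\yes$ and $\no$, and words $E\qm$, where $E$ is a postfix expression whose leaves are truth values and $\ev$ blocks. A postfix expression that ends with a truth value consists of that value alone. It follows that nothing is held back when a $\lst$ block begins, and that the response to each of $\qm,\yes,\no$ is a single letter.

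So the evolution of a $\lst$ block, including the addresses of the letters it produces, does not depend on the rest of the word. By simulating only the blocks $\lst(z')$ for the prefixes $z'$ of $z$, we can compute in polynomial time the address $\alpha$ of the letter $\qm$ produced by $\lst(z)$. Within polynomially many further rounds, the expression before this $\qm$ becomes a Boolean formula of depth at most $|z|$ with no blocks. After that, its depth decreases in every round. Hence, for a suitable polynomial $Q$, the letter with address $\alpha1^{Q(|z|)}$ is $\yes$ if $\Phi_z$ is true, and $\no$ otherwise.
\end{proof}

Next we embed the system in a game. Representing NOR gates by residue classes in general position, and wires by moves, is the method of Fink~\cite{Fink}; see also~\cite{LW}.

\begin{lemma}\label{lem_embed}
For every queue system there are a finite set $S$, integers $d>B$ and $M$, and a residue $r_\gamma\in[0,M-1]$ for each letter $\gamma$, with the following property. The position $\tau M+r_\gamma$ is a $P$-position of $\imark(S,\{d\})$ if and only if the base-$d$ digits of $\tau$ form the address of an occurrence of $\gamma$.
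\end{lemma}

\begin{proof}
Consider a finite-state machine that runs at times $\tau=0,1,\ldots$. It emits $w_0$ at times $1,\ldots,|w_0|$. When it receives a letter at time $\tau$, it passes the letter to the transducer and emits the response at times $\tau+1,\tau+2,\ldots$. Let $d>B$, and suppose that every letter emitted at time $\tau$ is received at time $d\tau$, and that nothing else is received. Then responses never overlap, and each letter of the system is emitted at the time whose base-$d$ digits are its address. The machine itself does not depend on $d$.

We build the machine from NOR gates, numbered $0,\ldots,K-1$. A gate has value $1$ at time $\tau$ if and only if none of its incoming wires carries a $1$. For each letter $\gamma$ there is an \emph{output gate}, which has value $1$ when $\gamma$ is emitted, and an input \emph{terminal}, which has value $0$ when $\gamma$ is received and $1$ otherwise. A first layer of gates reads the previous state and the terminals through wires of delay $1$. These wires carry $0$ at time $0$, and we reserve the all-zero state code as the signal to start. All other wires have delay $0$ and lead to gates with higher numbers. No wire joins a gate to itself. By adding isolated gates, we may assume that $4^K>B$ and that gates $0,1,2$ have the constant value $1$.

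Put $d=4^K$ and $M=d^3$. Give gate $i$ the residue $4^i$. Let $r_\gamma$ be the residue of the output gate of $\gamma$, and give the terminal of $\gamma$ the residue $dr_\gamma$. Let $R$ consist of $0$ and all these residues. The nonzero elements of $R$ are distinct powers of $4$ below $d^2$. By uniqueness of base-$4$ expansions,
\begin{equation}\label{eq_sidon}
\text{a sum of three elements of $R$, taken modulo $M$, determines the multiset of its terms.}
\end{equation}
The set $S$ consists of \emph{filler moves}, namely all $s\in[1,M-1]$ that are not in $R-R$ modulo $M$, and of a move $\delta M+r-r'$ for each wire of delay $\delta$ from $r'$ to $r$.

We prove by induction on $n=\tau M+r$, with $0\le r<M$, that $n$ is an $N$-position if $r\notin R$, and that for $r\in R\setminus\{0\}$ it is a $P$-position exactly when the gate or terminal $r$ has value $1$ at time~$\tau$. We need no claim about $r=0$, except that the position $0$ is a $P$-position.

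Let $r\notin R$. If $n<16$, then $n$ has a filler move to the $P$-position $0$, unless $n\in\{3,12,15\}$, in which case it has a filler move to the $P$-position $1$. If $n>16$, then for each $c\in\{1,4,16\}$ there is a $P$-position congruent to $c$ modulo $M$ in $(n-M,n)$. If none of the three is reached by a filler move, then for each $c$ we have $r\equiv c+u_c-v_c\pmod M$ with $u_c,v_c\in R$. Here $v_c\notin\{c,u_c\}$, since $r\notin R$. For $c\ne c'$, (\ref{eq_sidon}) gives the multiset equality $\{c,u_c,v_{c'}\}=\{c',u_{c'},v_c\}$. Hence $v_c=v_{c'}$ and $u_c=c'$. So $u_1$ equals both $4$ and $16$, a contradiction. Thus $n$ is an $N$-position.

Let $r\in R\setminus\{0\}$. Only options with residue in $R$ can be $P$-positions, and no filler move leads to one. By (\ref{eq_sidon}), a wire move leads to one only if the wire ends at $r$. In that case it leads to $(\tau-\delta)M+r'$, and it is legal exactly when $\tau\ge\delta$. If $r$ is a gate, then $d\nmid n$, and the claim follows. If $r=dr_\gamma$ is a terminal, then no wire ends at $r$, and $n/d=\tau d^2+r_\gamma$. This has residue in $R$ only if $d\mid\tau$, and then it equals $(\tau/d)M+r_\gamma$. So $n$ is an $N$-position exactly when $d\mid\tau$ and $\gamma$ was emitted at time $\tau/d$, as required.
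\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_hard}]
Deciding the truth of quantified Boolean formulas is PSPACE-complete~\cite{SM}, so Lemmas~\ref{lem_queue} and~\ref{lem_embed} give hardness. For membership in PSPACE, let $m$ run from $0$ to $n$. For each $i\le1+\log_dn$, store the last $1+\max S$ outcomes up to the position $\lfloor m/d^i\rfloor$. When $m$ increases, these lists can be updated in decreasing order of $i$. This uses space $O(\log n)$.
\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm_main}(i) is effective: one searches for $y_0$ and computes records until one repeats. We have not estimated the resulting $p$ and $\ell$, and it would be good to know whether they can be bounded by polynomials in $a$ and $t$. A direct rule for the order of the constants in Theorem~\ref{thm_interval}(i) would also be welcome.

Our argument depends on (\ref{eq_blocked}), which can fail if $\gcd(a,d)>1$ or if there are several divisors. We leave open whether Theorem~\ref{thm_main}(ii) holds without the coprimality assumption, and whether every game $\imark([1,t-1],D)$ with $t\ge3$ has a polynomial-time algorithm.

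\end{document}
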